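\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\lsr}{\check{\rho}}

\begin{document}

\title{Hybrid ARQ over Hidden Markov Channels: Undecidable Stability, Computable Thresholds, and the Lower Spectral Radius of Nonnegative Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sensor that reports an unstable linear process by hybrid automatic repeat request (HARQ) must choose, after each failure, between the old packet and a fresh one. We ask when some policy keeps the remote mean-squared error (MSE) bounded, if the link has finitely many hidden states and the sensor observes only ACK/NACK feedback. Every such link has a threshold $\lambda^*$: a process with spectral radius $\rho$ can be stabilized if $\rho^2\lambda^*<1$ and cannot if $\rho^2\lambda^*>1$. Stabilizability is undecidable, already for chase combining with one retransmission and three SNR levels. Nevertheless, for rational data, $\lambda^*$ is computable to any precision. The main result behind the algorithm is a rescaling theorem for products of arbitrary nonnegative $n\times n$ matrices. It shows that products of length at most $N$ determine the lower spectral radius with relative error $O(N^{-1/(2n^2+3)})$, with no positivity or irreducibility assumption. Consequently, the lower spectral radius of rational nonnegative matrices can be computed to $p$ bits in space polynomial in $p$ and the input size. This matches the PSPACE-hardness of approximating it.
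\end{abstract}

\section{Introduction}
Wireless estimation of an unstable process is limited by long runs of failed transmissions. HARQ shortens these runs by combining several attempts of one packet, but the packet ages meanwhile. Huang, Liu, Li and Vucetic~\cite{huang} posed the resulting decision problem for a static channel. They asked which channels and processes admit a bounded MSE, gave a sufficient condition, and left Markov channels for later work.

A sufficient condition for Markov fading, with the channel state known to the sensor, appears in~\cite{huangj}. Without HARQ, the exact condition involves the spectral radius of one matrix~\cite{liu1}, and scheduling over several frequencies leads to an optimization over matrix products~\cite{liu2}. HARQ with partial knowledge of the channel state is studied in~\cite{partial}. We keep the feedback of~\cite{huang}, so that the sensor learns about the channel only through ACKs and NACKs. Is there then an exact stability test? If not, can the stability limit still be computed?

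During a run of failures the feedback is constant, so a policy reduces to a word of actions. The probability of the run is given by a product of nonnegative matrices. The smallest growth rate of such products is the \emph{lower spectral radius}, which also governs the stabilization of switched linear systems. For matrices with signed entries, no algorithm approximates it~\cite{tb97}. It is also discontinuous in general~\cite{bm}. Numerical methods for nonnegative matrices exist~\cite{pjb,gp}, but their convergence guarantees need further hypotheses, such as an embedded pair of invariant cones.

The closest general result is due to Colcombet and Daviaud~\cite{cd}. They approximate the corresponding growth rate for distance automata, or equivalently for max-plus matrices~\cite{dgm}. Grouping letters into long blocks makes sums and maxima nearly interchangeable, so bare computability of the nonnegative lower spectral radius can be deduced from their theorem. To our knowledge, the best previous upper bound, even in the max-plus case, is exponential space.

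The contributions of this paper are the following.
\begin{itemize}
\item We prove that any product of nonnegative matrices can be shortened by any factor, keeping its zero pattern and nearly keeping an upper bound on the growth rate of every entry (Theorem~\ref{th:scale}). This gives a power-law rate of convergence for the lower spectral radius and, for rational data, a polynomial-space algorithm (Theorems~\ref{th:short} and~\ref{th:alg}). The exponent in the rate must tend to zero with the dimension (Proposition~\ref{pr:slow}).
\item We identify the stability threshold of every finite-state link with ACK/NACK feedback (Theorem~\ref{th:thr}, which makes no claim at equality). For rational data the threshold is computable in exponential space.
\item We show that, up to scaling and taking a root, the lower spectral radius of every finite family of nonnegative matrices is the threshold of a chase-combining link. Hence stabilizability is undecidable and approximating the threshold is PSPACE-hard (Theorem~\ref{th:hard}).
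\end{itemize}

Rescaling along factors with an idempotent zero pattern is the strategy of~\cite{cd}, where the induction follows Simon's factorization forests~\cite{simon} and has exponential depth. Our induction has depth $n^2+1$. It rests on Jecker's observation that chains of idempotent Boolean matrices have quadratic length~\cite{jecker}, which was used for a different polynomial-space bound in~\cite{gmt}. We prove the form that we need. The undecidability proof borrows a rank-one reset from Blondel and Tsitsiklis~\cite{bt00}.

\section{System Model}
\subsection{Dynamic Process and Smart Sensor}
As in~\cite{huang}, the process and its measurements are
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Hx_k+v_k,
\]
with independent white Gaussian noises. We assume that $w_k$ has covariance $Q\succ0$ and that the spectral radius $\rho$ of $A$ exceeds one. The sensor runs a steady-state Kalman filter with error covariance $\bar P_0$, and each packet carries one output of this filter.

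\subsection{HARQ Link with a Hidden State}
The link has a state $\sigma_k\in\{1,\dots,B\}$, which includes the fading state and the receiver's combining buffer. In slot $k$ the sensor picks an action $a_k$ from a finite set. In the basic case, $0$ requests a new packet and $1$ a retransmission. A power level or frequency may also be part of the action. The link is described by
\begin{align*}
F_a(i,j)&=\mathbb P[\text{NACK},\ \sigma_{k+1}=j\mid\sigma_k=i,\ a_k=a],\\
G_a(i,j)&=\mathbb P[\text{ACK},\ \sigma_{k+1}=j\mid\sigma_k=i,\ a_k=a].
\end{align*}
The law of $\sigma_1$ is given and has support $U_0$. Feedback is error-free and immediate. After an ACK the next packet is always new, and slot $0$ counts as an ACK.

A \emph{policy} chooses $a_k$, possibly at random, from the earlier actions and feedback. It uses neither $\sigma_k$ nor the measured values.

\emph{\underline{Chase Combining.}} Let the SNR be a function of a finite Markov chain. A packet is decoded once the SNRs of its attempts sum to at least one, as in the outage model of~\cite{ct}. After $R$ failed attempts it is replaced by a new packet. We call this finite-state link a \emph{chase link with cap $R$}.

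\subsection{Remote Estimation}
Let $q_k$ be $k$ minus the generation time of the latest packet decoded by the end of slot $k$, with $q_0=0$. The remote error covariance is~\cite{huang}
\[
P_{k+1}=A^{q_k+1}\bar P_0(A^\top)^{q_k+1}+\sum_{i=0}^{q_k}A^iQ(A^\top)^i .
\]
Thus, for every $\beta>\rho^2$, there are constants $c_1,c_2>0$ with
\begin{equation}\label{eq:cost}
c_1\rho^{2q_k}\le\Tr P_{k+1}\le c_2\beta^{q_k}.
\end{equation}

\emph{\underline{Problem Formulation.}} The system is \emph{stabilizable} if some policy achieves
\[
\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E[\Tr P_k]<\infty .
\]

\emph{\underline{Notation.}} Logarithms are to base $2$. For a finite family $\mathcal M=\{M_a\}$ of nonnegative matrices and a word $w=a_1\cdots a_d$, put $|w|=d$ and $M_w=M_{a_1}\cdots M_{a_d}$. For an index set $U$, let $UM$ be the set of $j$ such that $M(i,j)>0$ for some $i\in U$, and let
\[
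\|M\|_U=\max_{i\in U}\sum_jM(i,j),\qquad\|M\|_\emptyset=0.
\]
We omit $U$ when it contains all indices. The lower spectral radius is
\[
\lsr(\mathcal M)=\inf_{|w|\ge1}\|M_w\|^{1/|w|}.
\]
By Gelfand's formula, the norm here may be replaced by the spectral radius.

\section{Stability Threshold}
The feedback tells the sensor which link states are still possible. A policy must end each run of failures quickly. It must also avoid ACKs that leave a set of possible states from which it cannot do so again.

Let $\mathcal W$ be a collection of nonempty sets of link states, regarded as the sets permitted after an ACK. Define a directed graph $\Gamma(\mathcal W)$ on all subsets of $\{1,\dots,B\}$. It has an edge labeled $a$ from $V$ to $VF_a$ whenever $VG_a\in\mathcal W\cup\{\emptyset\}$. For $U\in\mathcal W$ put
\begin{equation}\label{eq:lamU}
\lambda(U,\mathcal W)=\inf_{V,v}\|F_v\|_V^{1/|v|}.
\end{equation}
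Here $V$ is reachable from $U$ in $\Gamma(\mathcal W)$, the nonempty word $v$ labels a closed walk at $V$, and $\inf\emptyset=\infty$. Finally, let
\begin{equation}\label{eq:lam}
\lambda^*=\min_{\mathcal W\ni U_0}\ \max_{U\in\mathcal W}\lambda(U,\mathcal W).
\end{equation}
Taking all nonempty sets for $\mathcal W$ shows that $\lambda^*\le1$.

\begin{theorem}\label{th:thr}
For every finite-state link, the system is stabilizable by a deterministic finite-memory policy if $\rho^2\lambda^*<1$. It is not stabilizable if $\rho^2\lambda^*>1$.
\end{theorem}
\begin{proof} See Appendix A. \end{proof}

\begin{remark}
Each word in \eqref{eq:lamU} gives an upper bound, and hence a sufficient condition for stabilizability. A lower bound must exclude words of every length. This is the task of the next section.
\end{remark}

\section{Computing the Threshold}\label{sec:comp}
In this section $\mathcal M$ is any finite family of nonnegative $n\times n$ matrices. Fix $\kappa\ge\max(1,\log n)$ such that all their positive entries are at least $2^{-\kappa}$ and all their row sums are at most $2^\kappa$. The positive entries of $M_w$ then lie in $[2^{-\kappa|w|},2^{\kappa|w|}]$. The \emph{support} $[w]$ is the Boolean matrix that marks these entries.

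\subsection{Rescaling of Matrix Products}
For $t\in[0,1]$, call a word $w'$ a \emph{$(t,E)$-copy} of $w$ if
\[
[w']=[w],\qquad \bigl||w'|-t|w|\bigr|\le E,
\]
and, for every $(p,q)$ in the support,
\[
M_{w'}(p,q)\le2^{\kappa E}M_w(p,q)^t .
\]

\begin{theorem}\label{th:scale}
Let $0<\epsilon\le1$ and
\[
C(n,\epsilon)=\bigl(10^5n^72^{n^2}\epsilon^{-2}\bigr)^{n^2+1}.
\]
For every $t\in[0,1]$, every word $w$ has a $(t,E)$-copy with $E=\epsilon t|w|+C(n,\epsilon)$.
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

The error depends on the target length $t|w|$ only, however long $w$ is.

\subsection{Short Products Are Nearly Optimal}
Fix a set $X$ of supports and an index set $U$. For $N\le\infty$ define
\[
\lambda_N=\inf\bigl\{\|M_w\|_U^{1/|w|}:\ [w]\in X,\ 1\le|w|\le N\bigr\}.
\]
If $X$ and $U$ impose no restriction, then $\lambda_\infty=\lsr(\mathcal M)$.

\begin{theorem}\label{th:short}
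If $0<\epsilon\le1/4$ and $N\ge2C(n,\epsilon)/\epsilon$, then
\[
\lambda_\infty\le\lambda_N\le2^{10\kappa\epsilon}\lambda_\infty .
\]
In particular, the relative error is $O(N^{-1/(2n^2+3)})$ as $N\to\infty$, with constants that depend only on $n$ and $\kappa$.
\end{theorem}
\begin{proof} See Appendix C. \end{proof}

\subsection{Algorithms}
\begin{theorem}\label{th:alg}
Suppose that all matrix entries are rational.

(i) The lower spectral radius of a finite family of nonnegative matrices can be computed with relative error $2^{-p}$ in space polynomial in $p$ and the input size.

(ii) The threshold $\lambda^*$ of a finite-state link can be computed with relative error $2^{-p}$ in space polynomial in $p$, $2^B$ and the input size.
\end{theorem}
\begin{proof} See Appendix C. \end{proof}

\begin{remark}\label{rm:mortal}
Deciding whether some product of given $0/1$ matrices is zero is PSPACE-complete~\cite{krs}. The lower spectral radius is $0$ in that case and at least $1$ otherwise. So even approximation within a factor of two is PSPACE-hard, and part (i) matches this bound.
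\end{remark}

\begin{remark}
The results also cover max-plus matrices $Z_a$ with entries in $[-K,K]\cup\{-\infty\}$. Put $M_a(i,j)=2^{\beta Z_a(i,j)}$. Then $\beta^{-1}\log\|M_w\|$ is within $\beta^{-1}|w|\log n$ of the largest entry of the max-plus product. Letting $\beta\to\infty$ in Theorem~\ref{th:short}, words of length at most $N$ give the smallest max-plus growth rate within $10K\epsilon$. The search in Appendix C therefore approximates this rate in polynomial space as well.
\end{remark}

\section{Hardness under Chase Combining}
The actions of a real sensor do not influence the fading, so one might expect its matrices to form an easy special case. They do not.

\begin{proposition}\label{pr:embed}
Let $R\ge2$, $b\ge1$ and $T\ge b(R+2)$ be integers. Let $\mathcal M$ consist of $2^b$ nonnegative $n\times n$ matrices with row sums below one. There is a chase link with cap $R$ over which the system is stabilizable if and only if
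\begin{equation}\label{eq:embed}
\rho^{2T}\,2^{-b}\,\lsr(\mathcal M)<1 .
\end{equation}
Its fading chain is irreducible and aperiodic, with $1+n2^bT$ states and three SNR levels.
\end{proposition}

\begin{theorem}\label{th:hard}
Fix $R\ge2$. Consider chase links with cap $R$, three SNR levels, and an irreducible aperiodic fading chain with rational transition probabilities.

(i) For every fixed process with rational $\rho^2>1$, it is undecidable whether a given link of this kind admits a stabilizing policy.

(ii) It is PSPACE-hard to distinguish $\lambda^*=0$ from $\lambda^*\ge1/2$.
\end{theorem}
\begin{proof} See Appendix D for both results. \end{proof}

\begin{remark}
With $R=1$ there is no decision to make, and stability is tested by a spectral radius, as in~\cite{liu1}. One permitted retransmission thus rules out every exact algorithmic test. By Theorems~\ref{th:thr} and~\ref{th:alg}, there is still a test that terminates with the right answer whenever $\rho^2\lambda^*\ne1$.
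\end{remark}

\section{Examples}
\emph{\underline{Static Channel.}} In~\cite{huang}, an attempt preceded by $r$ failures of the same packet fails with probability $g(r)$. With cap $R$, the link state is the known attempt counter. Up to a cyclic shift, a closed walk is a sequence of complete packets, so
\[
\lambda^*=\min_{1\le m\le R}\Bigl(\prod_{r=0}^{m-1}g(r)\Bigr)^{1/m}.
\]
For the law $g(r)=0.2\cdot0.5^r$ used there, the critical value of $\rho^2$ rises from $5$ at $R=1$ to $10\sqrt2$ at $R=4$.

\emph{\underline{Slow Convergence.}} For strictly positive matrices, the lower spectral radius is approached with error $O(1/N)$. Zero entries change the order of convergence.

\begin{proposition}\label{pr:slow}
For each $n=3m$ there is a family with entries in $\{0,1,2\}$ such that $\lsr=1$ and $\log\lambda_N\ge N^{-3/n}$ for all $N$, where $X$ and $U$ are unrestricted.
\end{proposition}
\begin{proof} See Appendix E. \end{proof}

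\section{Conclusions}
With ACK/NACK feedback over a hidden finite-state link, stabilizability has no exact algorithmic test, but its threshold can be computed to any precision. The underlying theorem places approximation of the nonnegative lower spectral radius in polynomial space. Our length bounds are far too large for direct numerical use. We have not determined the best exponent in Theorem~\ref{th:short} or the exact complexity of approximating $\lambda^*$. We also do not know whether the threshold stays computable when a NACK carries a channel-quality report.

\section*{Appendix A: Proof of Theorem~\ref{th:thr}}
\begin{lemma}\label{lm:gap}
Suppose that after every ACK, given the past, the next $d$ slots all fail with probability at most $c\mu^d$, where $c\ge1$ and $0<\mu<\rho^{-2}$. Then the policy is stabilizing.
\end{lemma}
\begin{proof}
Let $k-J$ be the slot of the second most recent ACK in $\{0,\dots,k\}$, with $J=k$ if there is none. An ACK is followed by a new packet, so $q_k\le J$. If $J=j$, slot $k-j$ is an ACK and the following $j$ slots contain at most one ACK. Summing over its position gives $\mathbb P[J=j]\le(j+1)c^2\mu^{j-1}$. Now use \eqref{eq:cost} with $\rho^2<\beta<1/\mu$.
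\end{proof}

\emph{Sufficiency.} Take $\mathcal W$ attaining \eqref{eq:lam} and $\lambda^*<\mu<\rho^{-2}$. For each $U\in\mathcal W$, choose a walk $u$ from $U$ to some $V$ and a closed walk $v$ at $V$ with $\|F_v\|_V\le\mu^{|v|}$. The sensor tracks the set of possible link states. After an ACK that leaves the set $U$, it plays $uvvv\cdots$ until the next ACK. By the definition of the edges, that ACK again leaves a set in $\mathcal W$. Since $UF_u=V=VF_v$,
\[
\|F_uF_v^j\|_U\le\|F_v\|_V^j\le\mu^{j|v|}.
\]
Lemma~\ref{lm:gap} applies because $\mathcal W$ is finite.

\emph{Necessity.} Let $\rho^2\lambda^*>1$ and fix a policy. Each history of actions and feedback that has positive probability and ends in an ACK determines a support for the next link state. Let $\mathcal W$ collect these supports, including $U_0$. Some $U\in\mathcal W$ has $\lambda(U,\mathcal W)\ge\lambda^*>0$.

Fix a history that produces $U$. Let $\xi(i)$ be the joint probability of this history and next state $i$. Let $\mathbf a$ be the random infinite word that the policy then plays if it receives only NACKs, and let $\mathbf a_d$ be its prefix of length $d$. The probability of the history followed by $d$ NACKs is
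\[
p_d=\mathbb E[\xi F_{\mathbf a_d}\mathbf 1].
\]
By the choice of $\mathcal W$, the word $\mathbf a$ almost surely labels a walk from $U$ in $\Gamma(\mathcal W)$. This walk visits some $V$ at infinitely many times $d_1<d_2<\cdots$. We have $V\neq\emptyset$, since $\lambda(U,\mathcal W)>0$. The vector $\xi F_{\mathbf a_{d_1}}$ is positive on $V$, so \eqref{eq:lamU} gives
\[
\xi F_{\mathbf a_{d_j}}\mathbf 1\ge c(\mathbf a)\,(\lambda^*)^{d_j}\quad\text{for all }j,
\]
with $c(\mathbf a)>0$. Tonelli's theorem yields $\sum_d(\lambda^*)^{-d}p_d=\infty$.

A stabilizing policy has $\mathbb E[\rho^{2q_k}]=O(k)$ by \eqref{eq:cost}. Since $d$ consecutive NACKs force $q_k\ge d$, it has $p_d=O(d\rho^{-2d})$. The series would then converge, a contradiction. \qed

\section*{Appendix B: Proof of Theorem~\ref{th:scale}}
We use four elementary facts.

(F1) A single letter is a $(t,1)$-copy of itself.

(F2) If $w_i'$ is a $(t,E_i)$-copy of $w_i$ for $1\le i\le m$, then $w_1'\cdots w_m'$ is a $(t,m+\sum E_i)$-copy of $w_1\cdots w_m$. Indeed, an entry of the product is a sum of at most $n^m\le2^{\kappa m}$ terms, and it is at least each of them.

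(F3) Replacing disjoint factors $y_i$ by words $y_i'$ with $[y_i']=[y_i]$ gives a $(1,\sum(|y_i|+|y_i'|))$-copy. This holds because $M_{y_i'}\le2^{\kappa(|y_i|+|y_i'|)}M_{y_i}$ entrywise.

(F4) A $(t,E)$-copy of a $(1,E')$-copy of $w$ is a $(t,E+tE')$-copy of $w$.

\subsection*{1) A rank for supports}
The supports of all words, including the empty word, form a monoid $S$ with at most $s=2^{n^2}$ elements. Each $x\in S$ is the support of a word $\bar x$ of length less than $s$, since the prefixes of a shortest such word have distinct supports. Each $x$ also has an idempotent power $x^\omega$. Write $x\preceq y$ if $x\in SyS$.

An idempotent $e\in S$ is a transitive relation, and we write $p\to q$ when $e(p,q)=1$. Call $p$ \emph{recurrent} if $p\to p$. The recurrent indices split into \emph{classes} of mutually related indices, and $\to$ partially orders the classes. If $p\to q$, then $p\to r\to q$ for some recurrent $r$. To see this, use $e=e^n$ and note that a path of $n$ steps repeats an index.

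Let $\rk(e)\in\{0,\dots,n^2\}$ be the number of ordered pairs of classes $(\Omega,\Omega')$ such that $\Omega=\Omega'$ or $\Omega\not\to\Omega'$.

\begin{lemma}\label{lm:rank}
If $e,f\in S$ are idempotent and $f\preceq e$, then $\rk(f)\le\rk(e)$. Equality implies $e\preceq f$.
\end{lemma}
\begin{proof}
Write $f=xey$. In each class $\Omega$ of $f$ choose an index $p$. The relation $f(p,p)=1$ is realized by a path through $x$, $e$, $y$. Its middle step passes through a recurrent index of $e$, whose class we call $\iota(\Omega)$. If $\iota(\Omega)\to\iota(\Omega')$ in $e$, splicing the two paths shows that $\Omega\to\Omega'$ in $f$. Hence $\iota$ is injective, and it maps pairs counted by $\rk(f)$ to pairs counted by $\rk(e)$. This proves the inequality. In the case of equality, $\iota$ is an isomorphism of the class orders.

Suppose that equality holds, and put $e'=eyfxe$. Then $e'$ is idempotent and $f=xe'y$. So $e'\preceq f\preceq e'$ and $\rk(e')=\rk(e)$. As $e'\preceq e$, the class orders of $e'$ and $e$ are isomorphic.

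An index set $Y$ with $Ye=Y$ is the image under $e$ of the classes that it contains. Such fixed sets therefore correspond bijectively to the collections of classes that are closed under $\to$. So $e$ and $e'$ have equally many fixed sets. Since $e'e=e'$, every fixed set of $e'$ is fixed by $e$, and the two families coincide. The rows of $e$ are fixed by $e$, hence by $e'$. Thus $e=ee'=e'\preceq f$.
\end{proof}

Extend the rank to all of $S$ by
\[
\rk(x)=\max\{\rk(e):\ e\text{ idempotent},\ e\preceq x\}.
\]
This is monotone for $\preceq$. The \emph{depth} of a word $w$ is $n^2+1-\rk([w])$. It lies in $\{1,\dots,n^2+1\}$, and no factor of $w$ is deeper than $w$.

\begin{lemma}\label{lm:normal}
Let $w=v_0y_1v_1\cdots y_mv_m$. Let $e$ be an idempotent with $e\preceq[w]$ and $[y_i]\preceq e$ for all $i$. Then there are $\alpha_i,\beta_i\in S$ such that $[y_i]=\alpha_ie\beta_i$ for all $i$, and
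\[
e\beta_i[v_i]\alpha_{i+1}e=e\qquad(1\le i<m).
\]
\end{lemma}
\begin{proof}
Start with any factorizations $[y_i]=\alpha_ie\beta_i$, and put $g_i=e\beta_i[v_i]\alpha_{i+1}e$. Since $e\preceq[w]\preceq g_i$, we have $e=xg_iy$ for some $x,y\in eSe$. The finite monoid $eSe$ has identity $e$, and in a finite monoid every element with a one-sided inverse is a unit. So $x$, $y$ and $g_i$ are units of $eSe$. Put $\gamma_1=e$ and $\gamma_{i+1}=\gamma_ig_i$. Replace $\alpha_i$ by $\alpha_i\gamma_i^{-1}$ and $\beta_i$ by $\gamma_i\beta_i$. This preserves $\alpha_ie\beta_i$ and turns $g_i$ into $\gamma_ig_i\gamma_{i+1}^{-1}=e$.
\end{proof}

\subsection*{2) Induction on depth}
In the rest of this appendix, let
\[
k=\lceil26n^3/\epsilon\rceil,\quad \epsilon_h=13nh/k,\quad C_h=(120nk^2s)^h .
\]
We show that, for all $t\in[0,1]$, every word $w$ of depth at most $h$ has a $(t,\epsilon_ht|w|+C_h)$-copy. The theorem is the case $h=n^2+1$. Indeed, $\epsilon_h\le\epsilon$ in that case, and $k\le27n^3/\epsilon$ gives $C_h\le C(n,\epsilon)$.

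The claim is vacuous for $h=0$. Assume it for $h-1$, and let $w$ have depth $h$. Call a word \emph{elementary} if it is a letter or has depth less than $h$. By (F1) and the hypothesis, elementary words satisfy the claim with constants $\epsilon_{h-1}$ and $C_{h-1}$. Put $D=24ksC_{h-1}$. By (F2), a concatenation $z$ of at most $12ks$ elementary words has, for every $\tau\in[0,1]$, a
\begin{equation}\label{eq:few}
(\tau,\ \epsilon_{h-1}\tau|z|+D)\text{-copy}.
\end{equation}

\emph{Step 1: cutting the word.} Repeatedly remove from $w$ the shortest nonempty prefix of depth $h$, and call these prefixes \emph{atoms}. Each atom consists of at most two elementary words. The final remainder is empty or elementary.

Choose an idempotent $e\preceq[w]$ with $\rk(e)=\rk([w])$. Call $s$ consecutive atoms a \emph{segment}. We claim that every segment $y$ satisfies $[y]\preceq e$. Among its $s+1$ prefixes made of whole atoms, two have the same support $\pi$. Hence $\pi=\pi x=\pi x^\omega$, where $x$ is the support of a nonempty run of atoms. Therefore
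\[
e\preceq[w]\preceq[y]\preceq x^\omega,\qquad\rk(x^\omega)\le\rk(x)=\rk(e).
\]
Lemma~\ref{lm:rank} gives $x^\omega\preceq e$, which proves the claim.

Arrange the atoms from the left into $m$ groups of $2k$ segments, leaving fewer than $2ks$ atoms over. If $m\le1$, then \eqref{eq:few} applies to $w$ and we are done. Otherwise let $y_i$ be the shortest of the first $k$ segments in group $i$, and write $w=v_0y_1v_1\cdots y_mv_m$. Then
\[
\sum_i|y_i|\le|w|/k,\qquad m\le|w|/(2ks).
\]
Each $v_i$ consists of at most $8ks$ elementary words, and $|v_i|\ge ks$ for $1\le i<m$.

Apply Lemma~\ref{lm:normal}, and replace each $y_i$ by $\bar\alpha_i\bar e\bar e\bar\beta_i$, which has length less than $4s$. By (F3), the result $\tilde w$ is a $(1,3|w|/k)$-copy of $w$. It factors as $\tilde w=z_0z_1\cdots z_m$, where $z_0=v_0\bar\alpha_1\bar e$, $z_m=\bar e\bar\beta_mv_m$, and
\[
z_i=\bar e\,\bar\beta_iv_i\bar\alpha_{i+1}\,\bar e,\quad[z_i]=e\qquad(1\le i<m).
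\]
The bound \eqref{eq:few} applies to each of $z_0,\dots,z_m$. It remains to rescale the middle part $z=z_1\cdots z_{m-1}$.

\emph{Step 2: growth within a class.} For each class $\Omega$ of $e$, fix $r_\Omega\in\Omega$ and put
\[
\ell_\Omega(i)=\log M_{z_i}(r_\Omega,r_\Omega),\qquad L_\Omega=\sum_{i=1}^{m-1}\ell_\Omega(i).
\]
Note that $|L_\Omega|\le\kappa|z|$. If $p\to p'$, row $p$ of $e$ contains row $p'$, so $M_{\bar e}(p,\cdot)\ge2^{-2\kappa s}M_{\bar e}(p',\cdot)$. The analogous statement holds for columns. Each $z_i$ with $1\le i<m$ begins and ends with $\bar e$, and hence
\begin{align}
\log M_{z_i}(p,q)&\le\ell_\Omega(i)+4\kappa s&&\text{if }p,q\in\Omega,\label{eq:up}\\
\log M_z(p,q)&\ge L_\Omega-4\kappa s&&\text{if }p\to r_\Omega\to q.\label{eq:low}
\end{align}

\emph{Step 3: a small sample.} The vectors $\zeta_i=(|z_i|,(\ell_\Omega(i))_\Omega)$, $1\le i<m$, have at most $n+1$ coordinates. Carath\'eodory's theorem for cones gives a nonempty set $I$ with $|I|\le n+1$, and numbers $c_i\ge0$, such that
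\[
\sum_{i\in I}c_i\zeta_i=\frac tk\sum_{i=1}^{m-1}\zeta_i .
\]
For each $i\in I$, take $z_i$ itself $\lfloor c_i\rfloor$ times, followed by its copy from \eqref{eq:few} with $\tau=c_i-\lfloor c_i\rfloor$. Let $v$ be the concatenation of all these pieces. Each piece has support $e$. Since $|z_i|\ge ks$, the number of pieces is
\[
\nu\le n+1+t|z|/(k^2s).
\]
The errors from \eqref{eq:few} total at most $E_0=\epsilon_{h-1}t|z|/k+(n+1)D$.

A path through $v$ between two indices of $\Omega$ lies in $\Omega$ at every boundary between pieces, by transitivity. There are at most $2^{\kappa\nu}$ choices of these boundary indices. With \eqref{eq:up}, this gives
\begin{equation}\label{eq:v}
\begin{aligned}
\bigl||v|-t|z|/k\bigr|&\le E_1,\\
\log M_v(p,q)&\le tL_\Omega/k+\kappa E_1\quad(p,q\in\Omega),
\end{aligned}
\end{equation}
where
\[
E_1=E_0+5s\nu\le\Bigl(\epsilon_{h-1}+\frac5k\Bigr)\frac{t|z|}k+2(n+1)D .
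\]

\emph{Step 4: repeating the sample.} The word $v^k$ has support $e$, and its length is within $kE_1$ of $t|z|$. Fix $p\to q$, and let $L$ be the largest $L_\Omega$ over the classes with $p\to r_\Omega\to q$. At least one such class exists.

Consider a path $p=p_0\to p_1\to\cdots\to p_k=q$. Call a step \emph{internal} if its two ends lie in one class. After a non-internal step the path never returns to the index it has left, by transitivity. So there are at most $n$ non-internal steps.

By \eqref{eq:v}, an internal step has $\log M_v(p_{j-1},p_j)\le tL/k+\kappa E_1$. For any other step, this logarithm is at most
\[
\kappa|v|\le tL/k+\kappa E_1+2\kappa t|z|/k .
\]
Sum over the at most $2^{\kappa k}$ paths, and bound $L$ by \eqref{eq:low}. It follows that $v^k$ is a $(t,E_2)$-copy of $z$, with
\[
E_2=kE_1+2nt|z|/k+k+4s .
\]

\emph{Step 5: assembly.} Put $\delta=\epsilon_{h-1}+(2n+5)/k$, so that $\delta\le1$. Place $v^k$ between the copies of $z_0$ and $z_m$ given by \eqref{eq:few} with $\tau=t$. By (F2), this is a $(t,E_3)$-copy of $\tilde w$, where
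\begin{align*}
E_3&\le\delta t|\tilde w|+2k(n+1)D+2D+k+4s+3\\
&\le\delta t|\tilde w|+5knD=\delta t|\tilde w|+C_h .
\end{align*}
Finally use (F4) and $|\tilde w|\le(1+3/k)|w|$. We obtain a copy of $w$ with error at most $(\delta+6/k)t|w|+C_h$. Since $2n+11\le13n$, we have $\delta+6/k\le\epsilon_h$. This completes the induction. \qed

\section*{Appendix C: Proofs of Theorems~\ref{th:short} and~\ref{th:alg}}
\emph{Theorem~\ref{th:short}.} Put $N_0=C(n,\epsilon)/\epsilon$. Take $w$ with $[w]\in X$ and $|w|>N$, and apply Theorem~\ref{th:scale} with $t=N_0/|w|$. The copy $w'$ has $[w']\in X$, error $E=2\epsilon N_0$, and $N_0/2\le|w'|\le N$.

If $\|M_w\|_U=0$, then $\|M_{w'}\|_U=0$. Otherwise $\mu=|w|^{-1}\log\|M_w\|_U$ lies in $[-\kappa,\kappa]$, and
\begin{align*}
\log\|M_{w'}\|_U&\le\mu N_0+\kappa E+\log n\\
&\le\mu|w'|+2\kappa E+\kappa\le(\mu+10\kappa\epsilon)|w'| .
\end{align*}
Taking the infimum over $w$ proves the inequality. The rate follows because $2C(n,\epsilon)/\epsilon$ is a multiple of $\epsilon^{-(2n^2+3)}$ whose coefficient depends only on $n$. \qed

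\emph{Theorem~\ref{th:alg}(i).} We may take $\kappa$ polynomial in the input size. Use $\epsilon=2^{-p}/(100\kappa)$ in Theorem~\ref{th:short}. Then $\log N$ is polynomial in $p$ and the input size.

A nondeterministic machine guesses a word of length at most $N$, one letter at a time. It stores only the length and the current product, in floating point. The mantissas have $p+\lceil\log N\rceil+10$ bits and the exponents have $O(\log(\kappa N))$ bits. Each matrix multiplication is rounded once per entry. All terms are nonnegative, so zeros are exact and the accumulated relative error is at most $2^{-p-6}$.

The machine then evaluates $|w|^{-1}\log\|M_w\|$ to $p+6$ binary places and compares it with a given number. Whether some word passes this comparison is decidable in polynomial space, by Savitch's theorem~\cite{savitch}. A test for a zero product, followed by binary search in $[-\kappa-1,\kappa+1]$, gives the result. The same procedure handles an index set $U$ and a condition on a specified entry of the support.

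\emph{Theorem~\ref{th:alg}(ii).} Enumerate $\mathcal W$, the sets $U\in\mathcal W$, and the sets $V$ reachable from $U$. Let $T_a$ be the adjacency matrix of the edges labeled $a$ in $\Gamma(\mathcal W)$. Put $M_a=F_a\oplus T_a$, of dimension $B+2^B$. A word $v$ labels a closed walk at $V$ exactly when $T_v(V,V)>0$, which is a condition on one entry of $[v]$. Also $\|M_v\|_V=\|F_v\|_V$, where $V$ indexes rows of the first block. The procedure above therefore evaluates \eqref{eq:lamU}, and hence \eqref{eq:lam}. \qed

\section*{Appendix D: Proofs of Proposition~\ref{pr:embed} and Theorem~\ref{th:hard}}
\emph{The channel.} Index the matrices by labels $\alpha\in\{0,1\}^b$. The SNR levels are $1/(2R)$, $1/R$ and $1$, called low, medium and high. The fading chain has one \emph{hub} state, with high SNR, which it occupies in slot $0$. Its other states form \emph{frames} of $T$ consecutive slots, one frame for each index $i\le n$ and label $\alpha$.

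A frame consists of $b$ subframes of $R+2$ slots, followed by low slots. In subframe $j$, the slots $1+\alpha_j,\dots,R+\alpha_j$ are medium and the other two are low.

From the hub, the chain stays with probability $1/2$ and otherwise starts a frame with a uniform index. After the frame $(i,\alpha)$, it starts a frame with index $i'$ with probability $M_\alpha(i,i')$, and enters the hub with the remaining probability. Every new frame receives an independent uniform label. This chain is irreducible and aperiodic.

A hub slot always gives an ACK. Elsewhere, a packet is decoded exactly when its $R$ attempts coincide with the $R$ medium slots of a subframe.

\emph{Sufficiency of \eqref{eq:embed}.} After a hub slot or a completed frame, the next slot gives an ACK if and only if it is a hub slot. So the sensor always knows the frame boundaries.

Choose $\mu>\lsr(\mathcal M)$ with $\rho^{2T}2^{-b}\mu<1$, and a word $w$ with $\|M_w\|\le\mu^{|w|}$. The sensor assigns the letters of $www\cdots$ to successive frames as \emph{targets}. In a subframe with target bit $\theta$, it starts a packet in slot $2-\theta$ and sends it $R$ times. It sends new packets in all other slots. This produces an ACK whenever the actual bit differs from $\theta$.

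A run of $d$ NACKs thus contains at least $d/T-2$ consecutive complete frames whose labels all equal their targets. From any starting index, $j$ such frames have probability at most $2^{-bj}\|M_v\|$, where $v$ is a factor of $www\cdots$ of length $j-1$. The run therefore has probability at most $c(2^{-b}\mu)^{d/T}$ for a constant $c$, and Lemma~\ref{lm:gap} applies.

\emph{Necessity of \eqref{eq:embed}.} Fix a policy. Every slot is a hub slot with probability at least some $c'>0$. Condition on a hub slot, on the past, and on the actions that the policy will play if it receives only NACKs. These actions divide the following slots into packets, independently of the future fading.

Suppose that frames now follow one another without interruption. In each subframe the two possible medium windows overlap, because $R\ge2$. At most one of them can be the set of slots of a packet. Hence there is a word $w$ of $d$ labels for which $d$ consecutive frames give no ACK. The chain produces these frames with probability at least
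\[
\frac1{2n}2^{-bd}\|M_w\|\ge\frac1{2n}\bigl(2^{-b}\lsr(\mathcal M)\bigr)^d .
\]
The events that slot $k-dT$ is a hub slot and that no ACK follows up to slot $k$ are disjoint for different $d$. Therefore
\[
\mathbb E[\rho^{2q_k}]\ge\frac{c'}{2n}\sum_{1\le d\le k/T}\bigl(\rho^{2T}2^{-b}\lsr(\mathcal M)\bigr)^d .
\]
This tends to infinity when \eqref{eq:embed} fails, including at equality. Proposition~\ref{pr:embed} is proved. Since it holds for every $\rho>1$, Theorem~\ref{th:thr} gives
\begin{equation}\label{eq:root}
\lambda^*=\bigl(2^{-b}\lsr(\mathcal M)\bigr)^{1/T}.
\end{equation}

\emph{Theorem~\ref{th:hard}(i).} The emptiness problem for probabilistic automata is undecidable~\cite{paz,bt00}. Its input consists of rational stochastic matrices $\Pi_a$, a rational probability row vector $\xi$, a $0/1$ column vector $f$, and a rational $\theta\in(0,1)$. It asks whether $\xi\Pi_wf>\theta$ for some word $w$. Replacing $f$ by $\mathbf 1-f$ and $\theta$ by $1-\theta$, we may ask instead whether $\xi\Pi_wf<\theta$ for some $w$.

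Following~\cite{bt00}, add the rank-one matrix $f\xi/\theta$, and call the enlarged family $\mathcal P$. A product without the new matrix has spectral radius one. Any other product has spectral radius $\prod_j(\xi\Pi_{w_j}f/\theta)$, where the $w_j$ are the words between cyclically consecutive occurrences of the new matrix. So the answer is yes exactly when $\lsr(\mathcal P)<1$.

Repeat matrices until there are $2^b$ of them. Choose $T\ge b(R+2)$ so large that the rational number $c=2^b\rho^{-2T}$ is less than $\theta$. The family $\mathcal M=c\mathcal P$ has row sums below one, and \eqref{eq:embed} becomes $\lsr(\mathcal P)<1$.

\emph{Theorem~\ref{th:hard}(ii).} Take $0/1$ matrices as in Remark~\ref{rm:mortal}, pad the family to size $2^b$, and divide each matrix by $2n$. Let $T=b(R+2)+\lceil\log(2n)\rceil$. The link has polynomial size. By \eqref{eq:root}, $\lambda^*=0$ if some product vanishes, and $\lambda^*\ge1/2$ otherwise. \qed

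\section*{Appendix E: Proof of Proposition~\ref{pr:slow}}
For each letter $i\in\{0,\dots,m-1\}$, let $M_i$ be block diagonal with $m$ blocks, indexed by $j=0,\dots,m-1$. Block $j$ equals
\[
\begin{bmatrix}1&0&0\\0&2&0\\0&0&1\end{bmatrix},\quad
\begin{bmatrix}1&1&0\\0&0&2\\0&0&1\end{bmatrix},\quad
\begin{bmatrix}1&1&0\\2&2&0\\1&1&0\end{bmatrix}
\]
for $i<j$, $i=j$ and $i>j$, respectively. Cut a word $w$ after every letter that is at least $j$, and call the parts $j$-intervals. The $0$-intervals are single letters, and the only $m$-interval is $w$.

A path in block $j$ may select one $j$-interval inside each $(j+1)$-interval and spend it in the second state, gaining a factor of $2$ per letter. Select the longest one each time. If $l_j(x)$ is the length of the $j$-interval containing position $x$, this gives
\[
\log\|M_w\|\ge\sum_{x=1}^{|w|}\frac{l_j(x)}{l_{j+1}(x)} .
\]
Average over $j$ and apply the inequality of arithmetic and geometric means. Since $l_0=1$ and $l_m=|w|$, we obtain $\log\|M_w\|\ge|w|^{1-1/m}$. This is the claimed bound on $\lambda_N$.

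Now take a word of length $k^m$ in which every $(j+1)$-interval consists of $k$ equally long $j$-intervals. Each path has weight at most $2^{|w|/k}$. It has at most $k+1$ choices in each $(j+1)$-interval and at most three final states. Thus $\|M_w\|\le3(2k+2)^{|w|/k}$. Letting $k\to\infty$ gives $\lsr=1$. \qed

\end{document}
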